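# Robust and Reusable Fuzzy Extractors for Structured Sources without a Common Random String

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy extractor (FE) is robust if it rejects forged helper data. Without trusted setup, information-theoretic robustness for general $n$-bit sources needs min-entropy above $n/2$. Panja, Jiang and Safavi-Naini proposed a robust and reusable FE for $(\alpha,m,N)$-sources, in which $m$ random bits keep min-entropy $\alpha$ after $N$ other random bits are revealed. Their FE uses a common random string (CRS).

We ask how many enrolments these sources support with no CRS. Let $\nu=N/n$ and $\beta=2^{1-\alpha/m}-1$ be constants, with $m\to\infty$ and $m=o(n)$. The class then contains sources of entropy rate $\nu+o(1)$. For $\nu\le1/16$, we prove that an FE that is robust and reusable for $\eta$ enrolments exists if $\eta\beta^2<\nu$, and does not exist if $\eta\beta^2>\nu(1+3\sqrt\nu)$.

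The construction that gives the first bound is not efficient. A second construction runs in polynomial time for all constants $\nu$ and $\eta$, provided that $\beta$ is small enough. Both correct a small constant fraction of errors and use neither a CRS nor a random oracle.

## I. Introduction

A fuzzy extractor [2] lets two parties derive a common key from close readings of a secret. In an *enrolment*, $Gen$ maps a reading $w$ to a key $R$ and public helper data $P$. Later, $Rep$ recovers $R$ from $P$ and a reading close to $w$.

**Reusability and robustness.** An FE is *reusable* [3], [10] if a key stays secret when Eve sees other enrolments of correlated readings. It is *robust* [4], [5] if she cannot produce new helper data that $Rep$ accepts.

Robustness is expensive in the *plain model*, where the parties share nothing except their readings. For the class of all sources of min-entropy $k$, it requires $k>n/2$ [6], [7]. A CRS independent of the source removes this barrier [8], but it must be generated and stored where Eve cannot alter it.

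**Structured sources.** Panja, Jiang and Safavi-Naini [1] introduced $(\alpha,m,N)$-sources and proposed a strongly robust and reusable FE (srrFE) for them. They point out that the $n/2$ bound concerns general sources and does not cover this class. Their srrFE nevertheless uses a CRS to select the bits that are read. This suggests a question: *can the structure of the source replace the CRS, and if so, for how many enrolments?*

### A. Our work

Write $N=\nu n$ and $2^{-\alpha}=((1+\beta)/2)^m$. Informally, $\beta$ bounds Eve's advantage in predicting a fresh bit after she has seen a random $\nu$ fraction of the source. We take $\nu,\beta$ and the number $\eta$ of enrolments to be constants, and let $m\to\infty$ with $m=o(n)$. All results are in the plain model.

- **Theorem 1.** If $\beta\le1/4$ and $\eta\beta^2<\nu$, an srrFE for $\eta$ enrolments exists. It uses a fixed table of exponential size.
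- **Theorem 2.** For all $\nu$ and $\eta$, a polynomial-time srrFE exists if $\beta$ is sufficiently small.
- **Theorem 3.** If $\nu\le1/16$ and $\eta\beta^2>\nu(1+3\sqrt\nu)$, no FE is robust for $\eta$ enrolments, even with noiseless readings and a one-bit key.

So robustness without setup is possible at every constant entropy rate. At low rates the threshold for the number of enrolments is
$$(1+O(\sqrt\nu))\,\nu/\beta^2 .$$
For example, if $N=n/100$ and $\alpha=0.99m$, then 206 enrolments are possible and 269 are not. Theorem 3 also shows that some setup is necessary when $N=o(n)$ and $\alpha/m$ is a constant below 1.

*Overview of the construction.* $Gen$ publishes a very noisy copy $u$ of $w$, with correlation slightly above $\beta$, and a tag that binds $u$ to $w$. A forger must supply such a copy too. We choose the tag so that a successful forger must list-decode some *fixed function* of $w$ that approximates $w$. Whatever can be decoded from $\eta$ noisy copies can also be decoded from about $\eta\beta^2n$ random bits of $w$. Those bits would then predict $w$ better than the source permits.

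**Cost.** Both constructions have helper data of $O(n)$ bits and keys of $\Omega(n)$ bits, and they correct $\Omega(n)$ errors. The last two constants are small. We do not reach the regime of more errors than entropy considered in [1], [10].

### B. Related work

Table I lists the closest robust FEs with information-theoretic security.

| Scheme | Sources | Setup | Enrolments | Efficient |
|---|---|---|---|---|
| [4] | min-entropy | random oracle | one | yes |
| [5] | entropy rate above $1/2$ | none | one | yes |
| [8] | min-entropy | CRS | one | yes |
| [1] | $(\alpha,m,N)$ | CRS | several | yes |
| Construction 1 | $(\alpha,m,\nu n)$, $\beta\le1/4$ | none | $\eta<\nu/\beta^2$ | no |
| Construction 2 | $(\alpha,m,\nu n)$, $\beta\le\beta_0(\nu,\eta)$ | none | $\eta$ | yes |

*Table I. Robust fuzzy extractors.*

Feng and Tang [9] showed that the $n/2$ bound survives a CRS when the source may depend on it. Our table is neither a CRS nor a random oracle: it is fixed first, and both the source and Eve may depend on all of it.

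Authentication by revealing source bits appears in the work of Maurer and Wolf [11]. Artificial noise has been used for keyless authentication over noisy channels [12]. Our impossibility proof follows the principle of [6], [7] that helper data is either easy to guess or reveals too much. Their sources need only have min-entropy, whereas ours must also be structured. We obtain them by soft covering [18] and an energy-increment argument.

## II. Background and Definitions

*Notations.* Logarithms are base 2, $h$ is the binary entropy, and $\mathrm{dist}$ is Hamming distance. Strings are added bitwise, and $W[A]$ is the restriction of $W$ to $A$. The *correlation* of two strings is the fraction of agreements minus the fraction of disagreements. A *$\theta$-copy* of a string flips each bit independently with probability $(1-\theta)/2$. Put $C(\theta)=1-h((1-\theta)/2)$. Its power series gives
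$$\theta^2\le(2\ln2)\,C(\theta)\le\theta^2+0.4\,\theta^4. \tag{1}$$
The average min-entropy $\tilde H_\infty(X|Y)$ is minus the logarithm of the best probability of guessing $X$ from $Y$.

**Tools.** We use three known results.

**(T1) Blowing up** [13]. If $U$ has $M$ independent coordinates and $\Pr[U\in\mathcal A]\ge e^{-s}$, then $\Pr[\mathrm{dist}(U,\mathcal A)>\sqrt{2sM}]\le e^{-s}$.

**(T2) Comparison with erasures** [14], [15, Sec. 6]. Let $V-X-U$ be a Markov chain in which $U$ is a $\theta$-copy of $X$. Let $B$ contain each position independently with probability $\theta^2$. Then $I(V;U)\le I(V;X[B]\mid B)$.

**(T3) Sampling min-entropy** [16]. Fix $\kappa>0$. Let $X\in\{0,1\}^n$ have min-entropy at least $\rho n$, and let $J$ be a uniform set of a given size $\Omega(n)$. Then $(J,X[J])$ is $2^{-\Omega(n)}$-close to a pair $(J,X')$ in which $X'$ has min-entropy at least $(\rho-\kappa)|J|$ given every value of $J$.

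**Message authentication.** We use the polynomial MAC of [1]; see also [5], [8]. View a message $p$ as a polynomial of degree at most $L-5$ over $GF(2^\lambda)$, where $L\equiv3\pmod 4$. Its tag under the key $(k_1,k_2)$ is $k_1^L+k_1^2p(k_1)+k_1k_2$. For a uniform key:

**(M1)** The tag takes each value with probability at most $2^{1-\lambda}$.

**(M2)** Given any nonzero tag of $p$, a chosen tag for $p^*\ne p$ is valid under a chosen shift of the key with probability at most $2L2^{-\lambda}$.

For (M2), note that $k_1$ is uniform among nonzero elements. Eliminating $k_2$ leaves a nontrivial equation of degree below $L$ in $k_1$ [1, proof of Lemma 2].

### A. Sources and fuzzy extractors

**Definition 1** ([1]). $W\in\{0,1\}^n$ is an *$(\alpha,m,N)$-source* if $\tilde H_\infty(W[A]\mid W[B],A,B)\ge\alpha$, where $A,B$ are uniform disjoint sets of sizes $m$ and $N$.

We take the sets to be disjoint, as in the proof outline of [1, Theorem 1]. Throughout, $\nu,\beta\in(0,1)$ and the integer $\eta\ge1$ are constants, $n$ is large, and
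$$N=\lfloor\nu n\rfloor,\qquad m\to\infty,\qquad m=o(n),\qquad \alpha=m\log\frac2{1+\beta}.$$
Let $\mathcal W$ be the class of all such sources.

A random linear map from $N+2m$ bits to $n$ bits is onto any given $N+m$ coordinates, except with probability $2^{-m}$. Hence $\mathcal W$ contains sources of entropy at most $\nu n+o(n)$. A member of $\mathcal W$ may also put mass $2^{-\alpha-1}$ on one string, so we aim for security errors exponentially small in $m$.

**Definition 2.** An FE $(Gen,Rep)$ with $\xi$-bit keys is:

- *$\epsilon$-correct for $t$ errors* if $Rep(w',P)=R$ with probability at least $1-\epsilon$ whenever $(R,P)\leftarrow Gen(w)$ and $\mathrm{dist}(w,w')\le t$.
- *$(\eta,\sigma)$-reusable* if, for arbitrarily correlated $W^1,\dots,W^\eta\in\mathcal W$ and $(R^i,P^i)\leftarrow Gen(W^i)$, each $R^j$ is $\sigma$-close to uniform given all helper strings and all other keys.
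- *$(\eta,\delta)$-robust* if the following holds for arbitrarily correlated $W,W^1,\dots,W^\eta\in\mathcal W$ with $\mathrm{dist}(W,W^i)\le t$. Given all $(R^i,P^i)$, no forger finds $P^*\notin\{P^1,\dots,P^\eta\}$ with $Rep(W,P^*)\ne\bot$ with probability above $\delta$.

Each run of $Gen$ uses fresh coins, and adversaries are computationally unbounded. These are the notions of [1], except that in the robustness game our $\eta$ counts only the enrolments that Eve sees.

That game in [1] also allows $q_d$ queries to $Rep(W,\cdot)$. For a perfectly correct FE, Eve knows all the answers until her first successful forgery. The queries therefore multiply $\delta$ by at most $q_d+1$, and we omit them.

### B. Predictable sets

Let $B$ be a uniform $j$-set and $i$ a uniform position outside it. Define $\mathrm{adv}_j(X)$ so that the best guess of $X_i$ from $(i,B,X[B])$ is correct with probability $(1+\mathrm{adv}_j(X))/2$. It is nondecreasing in $j$. Call a set $S$ *$\gamma$-predictable* if $\mathrm{adv}_N(X)\ge\gamma$ for every $X$ supported on $S$.

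**Lemma 1.** *Let $W\in\mathcal W$.*

*(a) If $S$ is $\gamma$-predictable for a constant $\gamma>\beta$, then $\Pr[W\in S]\le2^{-\Omega(m)}$.*

*(b) For every constant $\rho<(1-\beta)\nu$, conditioning $W$ on a suitable set of probability $1-2^{-\Omega(m)}$ gives it min-entropy at least $\rho n-1$.*

The proof is in Appendix A.

## III. Constructions 1 and 2: srrFEs in the Plain Model

Both constructions use a small constant $\zeta>0$, chosen after all other constants. Put $\lambda=\lfloor\zeta n\rfloor$ and $\xi=\lfloor\lambda/(10\eta+10)\rfloor$.

Let $\mathrm{syn}$ be the $\xi$-bit syndrome map of an efficiently decodable linear code that corrects $t=\Omega(n)$ errors. There are at most $2^\xi$ vectors of weight at most $t$, which we call *offsets*. Let $Rec(w',s)$ be the unique string with syndrome $s$ within distance $t$ of $w'$. If there is none, $Rep$ rejects.

**Construction 1.** Let $\theta$ be slightly larger than $\beta$, and put $d=\lfloor(1-\theta)n/2\rfloor$. Let $F=(F_1,F_2)$ be the fixed function of Lemma 2 in Appendix B. Its two outputs have $\lambda$ and $\xi$ bits.

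$Gen(w)$:
1. Choose $u$ uniformly at distance $d$ from $w$, and $z$ uniformly in $\{0,1\}^\lambda$.
2. Set $p=(u,\mathrm{syn}(w),z)$.
3. Output $R=F_2(w,p)$ and $P=(p,F_1(w,p))$.

$Rep(w',(p,T))$, where $p=(u,s,z)$:
1. Set $w^*=Rec(w',s)$.
2. If $\mathrm{dist}(u,w^*)=d$ and $F_1(w^*,p)=T$, output $F_2(w^*,p)$. Otherwise output $\bot$.

**Theorem 1 (Existence).** *Let $\beta\le1/4$ and $\eta\beta^2<\nu$. For suitable $\theta$ and $\zeta$, Construction 1 has $\Omega(n)$-bit keys, is perfectly correct for $\Omega(n)$ errors, and is $(\eta,2^{-\Omega(m)})$-reusable and $(\eta,2^{-\Omega(m)})$-robust.*

The proof, in Appendix B, shows that the readings on which any given forger does well form a predictable set.

### A. An efficient construction

The second construction publishes a few exact bits of $w$. Their positions determine the seed from which the MAC key is extracted.

Fix a polynomial-time constructible family of linear codes over a fixed field of characteristic 2, with relative distance above $1-1/(2\eta)$ and constant rate $\varrho>0$. Concatenated codes suffice. Let $GF(b)$ be a large constant-size extension of this field. Put
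$$k=\lfloor n/b^2\rfloor,\qquad \ell=\lfloor\varrho k\rfloor\log b .$$
The generator matrix of the length-$k$ code gives a linear map $\Gamma:GF(b)^k\to GF(b)^{\lfloor\varrho k\rfloor}\cong GF(2^\ell)$. By the distance bound, $\Gamma$ is onto when restricted to any $k/(2\eta)$ or more coordinates.

Split $w$ into a constant number of elements $w_1,w_2,\dots$ of $GF(2^\ell)$. Let $E(w,z)$ be the first $\xi+2\lambda$ bits of
$$f_w(z)=\sum_{j\ge1}w_jz^{4j+3}.$$

**Construction 2.** Arrange the first $kb^2$ positions into $k$ arrays of size $b\times b$.

$Gen(w)$:
1. Choose a uniform cell in each array. Let $x,y\in GF(b)^k$ list the rows and columns of these cells, and let $a$ list the bits of $w$ in them.
2. Set $(R,K)=E(w,\Gamma y)$ and $p=(x,y,a,\mathrm{syn}(w))$.
3. Output $R$ and $P=(p,T)$, where $T$ is the tag of $p$ under $K$.

$Rep(w',(p,T))$, where $p=(x,y,a,s)$:
1. Set $w^*=Rec(w',s)$ and $(R,K)=E(w^*,\Gamma y)$.
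2. If $w^*$ has the bits $a$ in the named cells and $T$ is valid under $K$, output $R$. Otherwise output $\bot$.

**Theorem 2 (Efficient srrFE).** *For all $\nu$ and $\eta$ there is $\beta_0>0$ such that, for $\beta\le\beta_0$ and suitable $b$ and $\zeta$, Construction 2 runs in polynomial time and has all the properties listed in Theorem 1.*

A forger who names many new cells must predict their bits. One who names few has too few choices of seed to defeat the MAC. The complete proof is in Appendix C.

## IV. An Upper Bound on the Number of Enrolments

**Theorem 3.** *Let $\nu\le1/16$. Suppose that a sequence of FEs with $t=0$ and $\xi=1$ is $o(1)$-correct, $(1,o(1))$-reusable and $(\eta,o(1))$-robust. Then*
$$\eta\beta^2\le\nu(1+3\sqrt\nu).$$

*Proof outline.* Run the FE on a uniform $W$. No source in $\mathcal W$ can be supported on the readings for which a fixed helper string is a valid forgery. It follows that each helper string, together with $N$ random bits of $W$, predicts $W$ with advantage about $\beta$.

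Now let $V$ be any description of $W$ that includes a further helper string. The $\eta$ enrolments can reveal at most $\nu I(V;W)+o(n)$ bits about $V$. Otherwise we build a source in $\mathcal W$ for which Eve decodes $V$. Three choices of $V$ give the bound. The complete proof is in Appendices D and E. ∎

The class of sources grows as $N$ decreases. Letting $\nu\to0$ therefore rules out even one robust enrolment when $N=o(n)$ and $\beta$ is constant.

## V. Concluding Remarks

For $(\alpha,m,N)$-sources with $N$ linear in $n$, structure can replace the CRS. At low entropy rates each enrolment uses up about $\beta^2n$ of the $N$ bits that the source allows Eve to see. It remains open to reach this rate efficiently, to close the factor $1+3\sqrt\nu$, and to find the best error rate.

## Appendix

We write $o_\zeta(1)$ for a quantity that, for large $n$, is bounded by a function of $\zeta$ tending to 0 with $\zeta$. We put $o_\zeta(n)=n\cdot o_\zeta(1)$. The constant in $O(\lambda)$ depends only on $\eta$.

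### A. Proof of Lemma 1

(a) Let $X$ be $W$ conditioned on $S$. Apply the best predictor for $X$ to every position outside $B$, and let $\Phi$ be the fraction of correct guesses. Then $\mathbb E\Phi\ge(1+\gamma)/2$. By Jensen's inequality, all guesses on $A$ are correct with probability at least
$$\mathbb E\Big(\Phi-\frac m{n-N}\Big)_+^m\ge\Big(\frac{1+\gamma}2-o(1)\Big)^m .$$
This quantity times $\Pr[W\in S]$ is at most $2^{-\alpha}=((1+\beta)/2)^m$, which proves (a).

(b) For any $X$, put $\mathrm{def}(B)=|B|-H(X[B])$. The chain rule and the inequality $h((1-x)/2)\ge1-x$ on $[0,1]$ give
$$\mathbb E\,\mathrm{def}(B)\le N\,\mathrm{adv}_N(X)\quad\text{for uniform $B$ of any size at most $N$}. \tag{2}$$
Let $S$ be the set of strings with probability above $2^{-\rho n}$. Every $X$ on $S$ has $H(X)\le\rho n$, so (2) gives $\mathrm{adv}_N(X)\ge1-\rho n/N$. This tends to $1-\rho/\nu>\beta$. Apply (a) and condition on $W\notin S$. ∎

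### B. Proof of Theorem 1

By (1), $C(\beta)<\frac34\beta^2$. We can therefore fix $\theta>\beta$ with
$$\eta\theta^2<\nu,\qquad \eta C(\theta)<(1-\beta)\nu. \tag{3}$$
Correctness is immediate.

**The table.** Let $\mathbf e=(e^1,\dots,e^\eta,e^*)$ be offsets. An *observation* is a tuple $o=(P^1,\dots,P^\eta,P^*)$ with $P^i=(p^i,T^i)$ and $P^*=(p^*,T^*)$.

Join $w$ to $o$ by an edge if each $P^i$ is a possible helper string of $Gen(w+e^i)$. The edge is a *hit* if $F_1(w+e^*,p^*)=T^*$. A set $O$ of observations is *separated* if no string occurs in it both as a $p^*$ and as a $p^i$.

For a set $S$ of readings, let $\mathrm{edges}(S,O)$ count the edges between $S$ and $O$. Let $\mathrm{hits}(S,O)$ count the distinct pairs $(w,p^*)$ that arise from hits among them.

**Lemma 2.** *There are a constant $c_0=c_0(\eta)$ and a function $F$ with the following properties.*

*(a) For all $u,s$, the map $(w,z)\mapsto F(w,(u,s,z))$ is a strong extractor with seed $z$, for min-entropy $4\lambda$, with error $2^{-\lambda/4}$.*

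*(b) For all $\mathbf e$, all $S$ and all separated $O$,*
$$\mathrm{hits}(S,O)\le2^{1-\lambda}\,\mathrm{edges}(S,O)+c_0n(|S|+|O|).$$

*Proof.* Choose $F$ uniformly at random.

(a) It suffices to consider flat sources of size $2^{4\lambda}$. By Hoeffding's inequality, a given source fails a given test with probability at most $\exp(-2\cdot2^{4.5\lambda})$. There are at most $2^{n2^{4\lambda}}$ sources, $2^{2^{3\lambda}}$ tests and $2^{2n}$ pairs $(u,s)$. So (a) fails with probability $o(1)$.

(b) Fix $\mathbf e$ and nonempty $S,O$. Condition on all entries $F(\cdot,p)$ for which $p$ occurs as a $p^i$ in $O$. This determines the edges. As $O$ is separated, distinct pairs $(w,p^*)$ refer to distinct entries that are still uniform. Thus $\mathrm{hits}$ is a sum of independent indicators with mean at most $\mu=2^{-\lambda}\mathrm{edges}$, and $\mathbb E\,2^{\mathrm{hits}}\le e^\mu\le2^{2\mu}$.

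By Markov's inequality, (b) fails for this choice with probability at most $2^{-c_0n(|S|+|O|)}$. The offsets and each element of $S$ and $O$ have $O(n)$ bits. A union bound finishes the proof for large $c_0$. ∎

**Reusability.** Apply Lemma 1(b) to $W^j$ with $\eta C(\theta)<\rho<(1-\beta)\nu$. Let $Y$ consist of $u^j$, $\mathrm{syn}(W^j)$ and the outputs of all other enrolments. It takes at most $2^{\eta n+O(\lambda)}$ values, and each has probability at most $\binom nd^{-\eta}$ given $W^j$. Hence, for small $\zeta$,
$$\tilde H_\infty(W^j|Y)\ge\rho n-\eta C(\theta)n-O(\lambda)\ge5\lambda .$$
So $W^j$ has min-entropy at least $4\lambda$ given $Y$, except with probability $2^{-\lambda}$. The seed $z^j$ is independent of $(W^j,Y)$. By Lemma 2(a), $(T^j,R^j)$ is $2^{-\Omega(n)}$-close to uniform given $(Y,z^j)$. Removing the conditioning costs $2^{-\Omega(m)}$.

**Robustness.** We may assume that the forger is deterministic. If it uses $p^*=p^i$, then $Rep$ recovers $W^i$ and accepts only the old tag. So a successful forgery has $p^*\notin\{p^1,\dots,p^\eta\}$.

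Fix offsets $\mathbf e$ and a tuple $\mathbf r$ of key values. For a reading $w$, generate $P^i$ from $w+e^i$ and run the forger on these strings and $\mathbf r$. Say that it *wins* if $p^*$ is new, $\mathrm{dist}(u^*,w+e^*)=d$, and $F_1(w+e^*,p^*)=T^*$. Let $S_{\mathbf e,\mathbf r}$ be the set of $w$ for which it wins with probability above $2^{-\lambda/2}$, and let $S$ be the union of these sets.

There are at most $2^{(2\eta+1)\xi}\le2^{\lambda/5}$ pairs $(\mathbf e,\mathbf r)$. When $W\notin S$, the real attack therefore succeeds with probability at most $2^{-0.3\lambda}$, however the offsets depend on $W$. By Lemma 1(a), it remains to prove that $S$ is $\frac{\theta+\beta}2$-predictable.

**Lemma 3.** *Fix $\mathbf e,\mathbf r$. There are lists $G(P^1,\dots,P^\eta)$ of at most $2^\lambda+1$ strings with the following property. Every $w\in S_{\mathbf e,\mathbf r}$ has a string $V(w)$ within distance $d+t$ that lies in $G$ with probability at least $2^{-\lambda}$.*

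*Proof.* Consider only observations in which $P^*$ is the forger's answer. Every $w$ has the same number $D$ of edges, all equally likely. Put $\Lambda=2^\lambda\le D$.

Suppose that the string $p^*$ of some winning edge at $w$ occurs on more than $D/\Lambda$ edges at $w$. Take $V(w)=u^*$. Putting the forger's $u^*$ into every list handles all such $w$.

Let $S_2$ consist of the remaining $w\in S_{\mathbf e,\mathbf r}$, and take a nonempty $S'\subseteq S_2$. Call an observation *crowded* if it has more than $\Lambda$ neighbours in $S'$. At most $|S'|D/\Lambda$ observations are crowded. Let $Q$ be the number of winning edges from $S'$ to them.

Colour all strings $p$ red or blue at random. Among the crowded observations with every $p^i$ red and $p^*$ blue, keep each independently with probability $\Lambda/D$. The kept set $O$ is separated, and
$$\mathbb E|O|\le|S'|,\qquad \mathbb E\,\mathrm{edges}(S',O)\le\Lambda|S'|.$$
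A winning edge passes the colour test with probability at least $2^{-\eta-1}$. Suppose that $j$ of the $Q$ edges belong to the pair $(w,p^*)$ and pass it. Then $j\le D/\Lambda$, so one of them is kept with probability at least $j\Lambda/(2D)$. Taking expectations in Lemma 2(b) gives
$$2^{-\eta-2}Q\Lambda/D\le(2+2c_0n)|S'|.$$
Thus $Q=O(n2^{-\lambda})D|S'|$, while $S'$ has more than $2^{-\lambda/2}D|S'|$ winning edges. So some $w\in S'$ has at least $D/\Lambda$ edges to uncrowded observations.

Start with $S'=S_2$, remove such a $w$, and repeat. This orders $S_2$. Put into the list of each observation its last $\Lambda$ neighbours in this order. If an observation adjacent to $w$ is uncrowded when $w$ is removed, its list contains $w$. So $V(w)=w$ works on $S_2$. ∎

For each $w\in S$, choose one pair $(\mathbf e,\mathbf r)$ with $w\in S_{\mathbf e,\mathbf r}$, and use it to define $V(w)$.

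Let $\mathbf U$ consist of $\eta$ independent $\theta$-copies of $w$. With probability $n^{-O(1)}$ all are at distance $d$ from $w$, and then they are distributed as the strings $u^i+e^i$. The offsets, keys, syndromes, seeds and tags have $O(\lambda)$ bits in total. Trying all their values gives a list of size $2^{O(\lambda)}$ that depends only on $\mathbf U$ and contains $V(w)$ with probability at least $2^{-2\lambda}$.

By (T1), with probability $1-o(1)$, flipping $O(\sqrt\zeta\,n)$ suitable bits of $\mathbf U$ gives a point whose list contains $V(w)$. Hence, for every $X$ supported on $S$ and $V=V(X)$,
$$H(V\mid\mathbf U)=o_\zeta(n).$$

Apply (T2) to the $\eta$-fold repetition of $X$. It gives $H(V\mid B,X[B])=o_\zeta(n)$ when $B$ contains each position independently with probability $1-(1-\theta^2)^\eta\le\eta\theta^2$. Fix $\nu'\in(\eta\theta^2,\nu)$. By monotonicity and concentration of $|B|$, the same bound holds for a uniform set of size $\lceil\nu'n\rceil$.

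Now reveal further positions in random order. By the chain rule, for some size $|B|=j<N$,
$$I(V;X_i\mid i,B,X[B])=o_\zeta(1).$$
If $V$ and $X_i$ were conditionally independent, the guess $V_i$ would have advantage at most $\mathrm{adv}_j(X)$. Its actual advantage is at least $\theta-2t/n$, because $i$ is uniform and independent of $X$. Pinsker's inequality gives
$$\mathrm{adv}_N(X)\ge\mathrm{adv}_j(X)\ge\theta-o_\zeta(1)\ge\frac{\theta+\beta}2$$
for small $\zeta$. ∎

### C. Proof of Theorem 2

Put $\varepsilon=\varrho/20$ and $\kappa=\nu/(2\eta+2)$. We choose $b$ large, then set $\beta_0=\kappa\varepsilon/(5b^2)$, and finally choose $\zeta$ small. Correctness and efficiency are immediate.

**Lemma 4.** *Let $\tilde H_\infty(X|Y)\ge\ell$, let $z$ be uniform and independent of $(X,Y)$, and let $\Delta$ be a function of $Y$. Consider $E(X,z)$, together with $E(X,z+\Delta)$ when $\Delta\ne0$. This output is $2^{-\ell/5}$-close to uniform given $(Y,z)$.*

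*Proof.* Fix $w\ne0$ and $\Delta\ne0$, and let $w_j$ be the last nonzero block. A nontrivial parity of $(E(w,z),E(w,z+\Delta))$ has the form $\mathrm{Tr}(af_w(z)+a'f_w(z+\Delta))$ with $(a,a')\ne(0,0)$.

If $a\ne a'$, the polynomial has degree $4j+3$. If $a=a'$, its leading terms are $aw_j(\Delta z^{4j+2}+\Delta^2z^{4j+1})$. Since $\mathrm{Tr}(v^2)=\mathrm{Tr}(v)$, we may replace the first term by one of degree $2j+1$. The degree is then $4j+1$.

Weil's bound [17, Theorem 5.38] says that the trace of a polynomial of odd degree $D$ has bias at most $(D-1)2^{-\ell/2}$. As $E$ is linear in $w$, two distinct inputs collide with probability at most $2^{-s}+O(2^{-\ell/2})$, where $s\le5\lambda$ is the output length. The same holds for $E(\cdot,z)$ alone. The leftover hash lemma bounds the distance from uniform by
$$\tfrac12\sqrt{2^s\big(2^{-\ell}+O(2^{-\ell/2})\big)}\le2^{-\ell/5}. \qquad ∎$$

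**Reusability.** By Lemma 1(b), at a cost of $2^{-\Omega(m)}$ we may assume that $W^i$ has min-entropy at least $\nu n/2$. Let $Y$ contain the outputs of the other enrolments, the rows $x^i$, all $kb$ bits of $W^i$ in these rows, and $\mathrm{syn}(W^i)$.

Apart from coins independent of the readings, $Y$ has at most $kb+\eta k+O(\lambda)\le\nu n/4$ bits. So $\tilde H_\infty(W^i|Y)\ge\nu n/4\ge\ell$. The columns $y^i$ are independent of $(W^i,Y)$. By Lemma 4, $(R^i,K^i)$ is $2^{-\ell/5}$-close to uniform given $(Y,y^i)$, and these variables determine $p^i$. This proves reusability.

**Robustness.** Fix a deterministic forger. As before, a successful forgery has a new $p^*$. Call a cell *new* if no enrolment chose it.

*Forgeries with at most $\varepsilon k$ new cells.* Apply Lemma 1(b) to $W$. Give the forger the offsets $W^i+W$ and add them to $Y$. The entropy bound above still holds. By Lemma 4 and (M1), all honest tags are nonzero except with probability $2^{-\Omega(n)}$.

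The *pattern* of a forgery records, for each array, the first enrolment that chose the forged cell. If the cell is new, it records the column instead. For large $b$ there are at most $(\eta+1)^kb^{\varepsilon k}\le2^{\ell/10}$ patterns.

Fix a pattern $\pi$. It names some enrolment $i$ on a set $I$ of at least $k/(2\eta)$ arrays. Take $Y$ for this $i$, and add to it the columns $y^i$ outside $I$. Then $z=\Gamma y^i$ is still uniform and independent of $(W^i,Y)$. The column vector prescribed by $\pi$ equals $y^i$ on $I$, and $Y$ determines it elsewhere. Its seed is therefore $z+\Delta$, with $\Delta$ a function of $Y$.

Use Lemma 4 to replace the hash values of $W^i$ at these seeds by uniform strings. The syndromes and offsets determine $w^*+W^i$. By linearity, $Rep$ uses the MAC key in $E(W^i,z+\Delta)$, shifted by an amount known to the forger. Apply (M1) if $\Delta\ne0$ and (M2) if $\Delta=0$. Returning to the real game,
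$$\Pr[\text{success with pattern }\pi,\ T^i\ne0]\le2L2^{-\lambda}\Pr[\text{pattern }\pi]+2\cdot2^{-\ell/5}.$$
Here $L$ is constant. The sum over all patterns is $2^{-\Omega(n)}$.

*Forgeries with more than $\varepsilon k$ new cells.* Let $\mathbf U$ list the $\eta k$ chosen cells and the bits of $W$ in them. Given $W=w$, its coordinates are independent. The forger's view and $w^*+w$ are determined by $\mathbf U$ and $O(\lambda)$ further bits. A success yields the correct bits of $w$ in more than $\varepsilon k$ unchosen cells.

Let $S$ be the set of $w$ for which, with probability above $2^{-\lambda}$, some value of the further bits yields such a prediction. Outside $S$ these forgeries succeed with probability at most $2^{-\lambda}$. We show that $S$ is predictable.

Let $X$ be supported on $S$, and let $M$ be the set of chosen cells. By (T1), there is a hint of $o_\zeta(n)$ bits, computed from $(X,\mathbf U)$, with the following property. With probability $1-o(1)$, the hint and $\mathbf U$ determine a set $Q$ of at least $\varepsilon k/2$ positions outside $M$, together with $X[Q]$. Otherwise the hint signals failure and $Q=\emptyset$.

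Let $B_0$ contain each position independently with probability $\kappa$. Given the cells and $B_0$, we can describe $X[M\cup B_0]$ by $X[M]$, the hint, and $X[B_0\setminus(M\cup Q)]$. Hence
$$\mathbb E\,\mathrm{def}(M\cup B_0)\ge\kappa\varepsilon k/2-o_\zeta(n).$$

Let $B_1,\dots,B_\eta$ be independent copies of $B_0$. Generate the cell of enrolment $i$ in each array as a uniform element of $B_i$ in that array, or as a uniform cell if there is none. This gives the correct distribution. The union $B=B_0\cup\dots\cup B_\eta$ misses at most $\eta ke^{-\kappa b^2}$ elements of $M$ in expectation.

Adding a position raises $\mathrm{def}$ by an amount in $[0,1]$. So $\mathbb E\,\mathrm{def}(B)\ge\kappa\varepsilon k/3$ for large $b$ and small $\zeta$. The set $B$ is uniform given its size, and $|B|\le N$ with probability $1-o(1)$. By (2), $\mathrm{adv}_N(X)\ge\kappa\varepsilon/(4b^2)>\beta$. Lemma 1(a) completes the proof. ∎

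### D. Proof of Theorem 3

Let $W$ be uniform on $\{0,1\}^n$. Let $(R_i,P_i)$, $0\le i\le\eta$, come from independent runs of $Gen(W)$, and put $\mathbf P=(P_1,\dots,P_\eta)$. Let $\epsilon,\sigma=o(1)$ be the correctness and secrecy errors.

**Lemma 5.** $\Pr[P_0=P_1]=o(1)$.

*Proof.* For a $\pm1$-valued function $\chi$ on helper strings, put $f(w)=\mathbb E[\chi(P_0)(-1)^{R_0}\mid W=w]$. Secrecy implies that the mean of $f$ under any source in $\mathcal W$ is at most $2\sigma$ in absolute value.

Every distribution with density at most 3 relative to the uniform one lies in $\mathcal W$. Using the densities $1$ and $(2+f)/(2+\mathbb Ef)$ gives $\mathbb Ef^2\le10\sigma$. Averaging over random $\chi$,
$$10\sigma\ge\Pr[P_0=P_1]-2\Pr[P_0=P_1,\ R_0\ne R_1].$$
Running $Rep$ on both helper strings with the same coins shows that the last probability is at most $2\epsilon$. ∎

**Lemma 6.** *Let $V$ be a discrete variable that includes $P_0$ and is independent of $\mathbf P$ given $W$. Then $I(V;\mathbf P)\le\nu I(V;W)+o(n)$.*

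*Proof.* Suppose that $I(V;\mathbf P)\ge\nu I(V;W)+10\kappa n$ for a constant $\kappa>0$ and infinitely many $n$. Define
$$\imath_1=\log\frac{\Pr[\mathbf P\mid V]}{\Pr[\mathbf P]},\qquad \imath_2=\log\big(2^n\Pr[W\mid V]\big).$$
Both are at most $n$. Since $\Pr[\imath_2<-x]\le2^{-x}$, we have $\mathbb E\,\imath_2^+\le I(V;W)+2$. Thus $\imath_1-\nu\imath_2^+\ge8\kappa n$ with probability at least $\kappa$. Round $\imath_2^+$ up to a multiple of $\kappa n$. For some $r\ge0$, the event
$$\mathcal E=\{\imath_2\le rn,\ \ \imath_1\ge(\nu r+7\kappa)n\}$$
then has probability at least a constant $c>0$.

Let $\mathcal F$ be the event that $\imath_2\le rn$ and $\Pr[\imath_2\le rn\mid V]\ge c/4$. It depends only on $(V,W)$, and $\Pr[\mathcal E\cap\mathcal F]\ge3c/4$. Write $\Pr'$ for probability conditioned on $\mathcal F$. Then $\Pr'\le(2/c)\Pr$. Under $\Pr'$, the variable $W$ has min-entropy at least $(1-r)n-O(1)$ given each value of $V$.

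Draw $M=\lceil2^{(\nu r+5\kappa)n}\rceil$ independent values $v_1,\dots,v_M$ of $V$ under $\Pr'$. Let $X$ be the uniform mixture of the distributions $\Pr'[W=\cdot\mid v_j]$.

*The source $X$ is usually in $\mathcal W$.* Put $J=A\cup B$. By (T3), the law of $W[J]$ given $v$ is the sum of a nonnegative function
$$q_{v,J}\le2^{-|J|+(\nu r+2\kappa)n}$$
and a nonnegative remainder whose mass, averaged over $J$, is $2^{-\Omega(n)}$.

At each point, $\frac1M\sum_jq_{v_j,J}$ has mean at most $(2/c)2^{-|J|}$ and variance at most $(2/c)2^{-2|J|-3\kappa n}$. Its expected $\ell_1$ distance from its mean is therefore $2^{-\Omega(n)}$. So the best probability of guessing $X[A]$ from $(A,B,X[B])$ has expectation at most
$$(2/c)2^{-m}+2^{-\Omega(n)}=o(2^{-\alpha}).$$
By Markov's inequality, $X\in\mathcal W$ with probability $1-o(1)$.

*The source $X$ admits a forgery.* Let all readings equal $X$. Eve finds the first $j$ with $\imath_1(v_j,\mathbf P)\ge(\nu r+7\kappa)n$ and outputs the helper string in $v_j$.

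Average over $v_1,\dots,v_M$. The true value of $V$, the reading and $\mathbf P$ then have law $\Pr'$. By correctness and Lemma 5, with probability at least $3c/4-o(1)$ the true value passes Eve's test and its helper string is new and accepted. Any other $v_j$ is independent of $\mathbf P$. By Markov's inequality it passes with probability at most $(2/c)2^{-(\nu r+7\kappa)n}=o(1/M)$.

Hence some choice of $v_1,\dots,v_M$ gives a source in $\mathcal W$ on which Eve succeeds with probability at least $c/2$. This contradicts robustness. ∎

The next lemma is proved in Appendix E.

**Lemma 7.** *Fix $\kappa>0$, and suppose that $S$ supports no source in $\mathcal W$. There are lists $\mathcal L(B,w[B])$ of $2^{o(n)}$ strings with the following property. For every $w\in S$, with probability $1-o(1)$ over a uniform $N$-set $B$, some listed string has correlation at least $\beta-\kappa$ with $w$ outside $B$. The bounds are uniform in $S$.*

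Fix $\phi\in(0,1)$. Let $Y$ consist of a uniform $N$-set $B$, the bits $W[B]$, and a $\phi$-copy $\tilde W$ of the remaining bits. Then $I(Y;W)=N+(n-N)C(\phi)$.

**Lemma 8.** $I(Y;P_1)\ge(1-\nu)C(\phi\beta)n-o(n)$.

*Proof.* For a helper string $p$, let $S_p$ be the set of $w$ with
$$\Pr[Rep(w,p)\ne\bot]\ge\tfrac12,\qquad \Pr[P_1=p\mid W=w]\le\tfrac1{2\eta}.$$
On any source supported on $S_p$, outputting $p$ is a successful forgery with probability at least $1/4$. So $S_p$ supports no source in $\mathcal W$. Correctness, Lemma 5 and Markov's inequality give $\Pr[W\in S_{P_1}]=1-o(1)$.

Apply Lemma 7 to each $S_p$, with $\kappa<\beta$. Then $(P_1,B,W[B])$ and an index of $o(n)$ bits, computed from $(P_1,B,W)$, specify a string whose expected correlation with $\tilde W$ is at least $\phi(\beta-\kappa)-o(1)$. By concavity of $h$,
$$H(\tilde W\mid P_1,B,W[B])\le(n-N)\big(1-C(\phi(\beta-\kappa))\big)+o(n).$$
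Given $(B,W[B])$ alone, $\tilde W$ is uniform. Let $\kappa\to0$. ∎

We now combine the lemmas, omitting $o(n)$ terms. Put $g=I(W;P_1)$. Lemma 6 with $V=P_0$ gives $I(P_0;\mathbf P)\le\nu g$. For $Z\in\{W,Y\}$, the chain rule and symmetry then give
$$I(Z;\mathbf P)\ge\sum_j\big(I(Z;P_j)-I(P_j;P_1,\dots,P_{j-1})\big)\ge\eta\big(I(Z;P_1)-\nu g\big). \tag{4}$$

Lemma 6 with $V=(W,P_0)$ gives $I(W;\mathbf P)\le\nu n$. By (4), $\eta g\le\nu n/(1-\nu)$.

Finally, apply Lemma 6 with $V=(Y,P_0)$. Here $I(V;W)\le I(Y;W)+g$ by conditional independence. With (4) and Lemma 8, we get
$$\eta(1-\nu)C(\phi\beta)n-\eta\nu g\le\nu\big(\nu n+(1-\nu)C(\phi)n+g\big).$$
Substitute the bound on $\eta g$ and let $n\to\infty$:
$$\eta C(\phi\beta)\le\nu C(\phi)+\frac{3\nu^2}{(1-\nu)^2}.$$
Take $\phi^2=3\sqrt\nu$. By (1) and $\nu\le1/16$,
$$\eta\beta^2\le\nu\Big(1+1.2\sqrt\nu+\frac{2\ln2}{(1-\nu)^2}\sqrt\nu\Big)\le\nu(1+3\sqrt\nu). \qquad ∎$$

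### E. Proof of Lemma 7

We may assume $\kappa<\beta$.

**Step 1: a small family of guessers.** For every distribution on $S$, some function $G(A,B,w[B])$ equals $w[A]$ with probability above $2^{-\alpha}$. By the minimax theorem, one distribution over such functions achieves this for every $w\in S$.

Call $B$ *good* for $(G,w)$ if $G$ succeeds for at least a $2^{-\alpha}/2$ fraction of the sets $A$. For each $w$, with probability at least $2^{-\alpha}/4$ over $G$, at least a $2^{-\alpha}/4$ fraction of the sets $B$ are good. Sample $\lceil4n2^\alpha\rceil$ guessers and take a union bound over $w$. This gives a fixed family of $2^{o(n)}$ guessers in which every $w\in S$ has a guesser with a $2^{-o(n)}$ fraction of good sets.

**Step 2: from guessing blocks to approximating strings.** Fix $G$, $B$ and $w[B]$. Write bits as $\pm1$. Let $\Sigma\subseteq\{\pm1\}^{n-N}$ be the set of values of the remaining bits for which $B$ is good.

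We claim that for every nonempty $\Sigma'\subseteq\Sigma$, one string has correlation at least $\beta-\kappa/2$ with a $2^{-O(m)}$ fraction of $\Sigma'$. Greedy selection then covers $\Sigma$ with $n2^{O(m)}=2^{o(n)}$ strings.

Choose a small constant $\tau>0$ and a much smaller constant $\rho>0$. Inner products and norms are averages over coordinates, and $\mu(\Omega)$ is the mean vector of a set $\Omega$. Define
$$M_j=\max\{\|\mu(\Omega)\|_2^2:\ \Omega\subseteq\Sigma',\ |\Omega|\ge4^{-jm}|\Sigma'|\}.$$
These numbers are nondecreasing and lie in $[0,1]$, so $M_{j+1}\le M_j+\rho$ for some $j\le1/\rho$. Let $\Omega_0$ attain $M_j$, put $v=\mu(\Omega_0)$, and let
$$\Omega_1=\{x\in\Omega_0:\langle x,v\rangle\ge\|v\|_2^2-\rho\}.$$
On $\Omega_0$, the quantity $\langle x,v\rangle$ is at most 1 and has mean $\|v\|_2^2$. Hence $|\Omega_1|\ge\rho|\Omega_0|/2\ge2^{-m}|\Omega_0|$. Every $\Omega\subseteq\Omega_1$ with $|\Omega|\ge2^{-m}|\Omega_1|$ therefore satisfies
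$$\|\mu(\Omega)-v\|_2^2\le(M_j+\rho)-2(M_j-\rho)+M_j=3\rho. \tag{5}$$

Let $X$ be uniform on $\Omega_1$, and draw the elements $a_1,\dots,a_m$ of $A$ in order. For $y\in\{\pm1\}^m$, call step $i$ *deviant* if both of the following hold:

- The event $(X_{a_1},\dots,X_{a_{i-1}})=(y_1,\dots,y_{i-1})$ has probability at least $2^{-m}$.
- Given this event, the mean of $X_{a_i}$ differs from $v_{a_i}$ by more than $\tau$.

By (5), whatever the earlier positions are, step $i$ is deviant with probability at most $6\rho/\tau^2$. The probability that some $y$ has at least $\tau m$ deviant steps is thus at most $4^m(6\rho/\tau^2)^{\tau m}$. This is at most $4^{-m}$ for small $\rho$.

Otherwise, consider the most likely value $y$ of $X[A]$. All its prefixes have probability at least $2^{-m}$, so
$$\Pr[X[A]=y]\le2^{\tau m}\prod_{i=1}^m\frac{1+|v_{a_i}|+\tau}2 .$$
Average over $A$ using Maclaurin's inequality. Since $X$ is supported on $\Sigma$,
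$$\frac12\Big(\frac{1+\beta}2\Big)^m\le4^{-m}+2^{\tau m}\Big(\frac{1+\|v\|_1+\tau}2\Big)^m .$$
For small $\tau$ and large $m$, this forces $\|v\|_1\ge\beta-\kappa/4$.

The sign vector of $v$ has mean correlation $\|v\|_1$ with $\Omega_0$. So it has correlation at least $\beta-\kappa/2$ with at least a $\kappa/4$ fraction of $\Omega_0$. This proves the claim.

**Step 3: from rare sets to typical sets.** Fix $w\in S$. Its good sets form a $2^{-o(n)}$ fraction of all $N$-sets. Apply (T1) to a set that contains each position independently with probability $N/n$, taking $s=o(n)$ with $s\ge2\ln n$. Then condition on the set having size $N$, which has probability at least $1/(n+1)$. It follows that, with probability $1-o(1)$, a uniform $N$-set $B$ differs from a good set $B'$ in $o(n)$ positions.

To form $\mathcal L(B,w[B])$, enumerate all such nearby sets $B'$, all values of $w[B'\setminus B]$, all guessers from Step 1, and all covering strings from Step 2. Extend each string arbitrarily to the missing positions. The list has size $2^{o(n)}$. Replacing $B'$ by $B$ changes the correlation by $o(1)$, so it remains at least $\beta-\kappa$. ∎
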